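\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Sharp finite sample tail bounds for the}\\[2mm]
{\bfseries\Large maximum likelihood estimator in}\\[2mm]
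{\bfseries\Large time inhomogeneous diffusion processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $Z$ be the error of the MLE of $\alpha$, multiplied by the square root of the Fisher information, when the solution of $\dd X_s=\alpha b(s)X_s\,\dd s+\sigma(s)\,\dd B_s$, $X_0=0$, is observed on $[0,t]$. Normal, Cauchy and Dickey--Fuller limit laws are known for $Z$. We determine how large and how small each tail of $Z$ can be when $b$, $\sigma$, $\alpha$ and $t$ are arbitrary.

First we show that both tails lie between two explicit functions $G_-$ and $G_+$, and we find all cases of equality. This follows from a sharp inequality between the error probability of the likelihood ratio test and the Kullback--Leibler divergence of two Gaussian measures.

Next we suppose $b\geq0$ and prove that the right tail of $Z$ is always smaller than the Cauchy tail, while the left tail is always larger than the normal tail. None of these four bounds can be improved at any point.

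Finally, the supremum of $\PP(|Z|>x)$ over all models is asymptotic to $\sqrt{\ln x}/(\sqrt\pi\,x)$ as $x\to\infty$. In particular, the Cauchy law is not the worst case for the absolute error.
\end{abstract}

\section{Introduction}

The maximum likelihood estimator (MLE) of the drift parameter of a linear diffusion has several asymptotic regimes. For the Ornstein--Uhlenbeck process, its error has a normal, a Dickey--Fuller or a Cauchy limit law according as the parameter is negative, zero or positive; see, e.g., Kutoyants \cite{Kut}. Luschgy \cite{Lus1,Lus2} and Barczy and Pap \cite{BP1} found the same three laws for time inhomogeneous processes.

The model of \cite{BP1} is the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
 \begin{cases}
  \dd X^{(\alpha)}_s=\alpha b(s)X^{(\alpha)}_s\,\dd s+\sigma(s)\,\dd B_s,\qquad s\in[0,T),\\
  \phantom{\dd}X^{(\alpha)}_0=0.
 \end{cases}
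\end{equation}
Here $T\in(0,\infty]$, the functions $b$ and $\sigma>0$ are known and continuous, $B$ is a standard Wiener process and $\alpha\in\RR$ is unknown. Write $\halpha_t$ for the MLE and $I_\alpha(t)$ for the Fisher information of the observation on $[0,t]$, and put
\[
 Z:=Z^{(\alpha)}_t:=\sqrt{I_\alpha(t)}\,(\halpha_t-\alpha).
\]
Theorems 2.5, 2.8 and 2.11 of \cite{BP1} give sufficient conditions for the three limit laws of $Z$ as $t\uparrow T$.

Since a single normalization works in all three regimes, one may ask what it guarantees with no conditions and no passage to the limit. \emph{Which values can $\PP(Z>x)$ and $\PP(Z<-x)$ take as $b$, $\sigma$, $\alpha$ and $t$ vary? Is the normal law the best case, and the Cauchy law the worst?} We have not found this question in the literature, even for the Ornstein--Uhlenbeck process.

Throughout, $\xi$ is a standard normal and $\zeta$ a standard Cauchy random variable. For $x>0$ let $a_-(x)\in(-1,0)$ and $a_+(x)>0$ be the two solutions of $a-\ln(1+a)=4x^2$, and define
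\begin{equation}\label{G}
 G_\pm(x):=\PP\big(a_\pm(x)\,\xi^2<\ln(1+a_\pm(x))\big).
\end{equation}
For $b\geq0$ our answer is that, for all $x>0$,
\begin{equation}\label{four}
 \begin{aligned}
  G_-(x)&\leq\PP(Z>x)<\PP(\zeta>x),\\
  \PP(\xi>x)&<\PP(Z<-x)\leq G_+(x),
 \end{aligned}
\end{equation}
and that every value in these two intervals occurs (Corollary \ref{range}). Thus the Cauchy law is the worst case for overestimation, and the normal law is the best case for underestimation. The other two extremes are attained at finite times.

In Section 2 we prove that both tails lie between $G_-$ and $G_+$ whatever the sign of $b$ (Theorem \ref{general}). Equality holds exactly when the quantity whose convergence gives the Dickey--Fuller limit in \cite{BP1} is constant in time, with the threshold in place of the true parameter. The bounds come from an inequality for arbitrary pairs of equivalent Gaussian measures (Theorem \ref{gauss}), so they also apply to Gaussian autoregressions. In Section 3 we prove the normal and Cauchy bounds (Theorem \ref{sign}). They depend on the Markov structure of \eqref{SDE}, which enters through a complex Riccati equation. In Section 4 we find the asymptotics of the worst two-sided tail (Theorem \ref{two}).

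The closest earlier results are of three kinds. Barczy and Pap \cite{BP2} computed the relevant Laplace transforms explicitly for a special family of pairs $(b,\sigma)$, which turns out to be our family of extremal cases. For the Ornstein--Uhlenbeck process, Bercu and Rouault \cite{BR} and Bercu, Coutin and Savy \cite{BCS} obtained sharp large deviation expansions for fixed $\alpha$ and a fixed threshold as $t\to\infty$. Nonasymptotic upper bounds of Chernoff type were given by de la Pe\~na \cite{Pena} for ratios of martingales to their variations, and by Bercu and Touati \cite{BT} and Gonz\'alez and Rojas \cite{GR} for first order autoregressions. These works do not determine the extreme values of the tails of $Z$. Extremal probabilities of nonnegative Gaussian quadratic forms with a given mean were found by Sz\'ekely and Bakirov \cite{SB}. Our forms may be indefinite, and our constraint is different.

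We invert a Laplace transform along the curve on which it is real. For quadratic forms this is a classical numerical device, see Rice \cite{Rice}, and for the normal law it gives the formula of Craig \cite{Craig}. The curve is the spine of a Rogers function in the sense of Kwa\'snicki \cite{Kwa}. Tang \cite{Tang} used a contour of this kind in an extremal problem on sections of the simplex. What we add are the comparisons of such curves in Lemma \ref{compare} and Section 3.

\section{Bounds for an arbitrary drift coefficient}

Let $b:[0,T)\to\RR$ and $\sigma:[0,T)\to(0,\infty)$ be continuous. We always assume that $t\in(0,T)$ and that $b$ does not vanish identically on $[0,t]$. Put
\[
 S:=\int_0^t\frac{b(s)X^{(\alpha)}_s}{\sigma(s)}\,\dd B_s,\qquad
 J:=J^{(\alpha)}:=\int_0^t\frac{b(s)^2(X^{(\alpha)}_s)^2}{\sigma(s)^2}\,\dd s .
\]
The paths are continuous and $X^{(\alpha)}_s$ is nondegenerate normal for $s>0$, so $J>0$ almost surely. By Liptser and Shiryaev \cite[Theorem 7.20]{LS}, the laws of the solutions on $C([0,t])$ are equivalent, and the likelihood ratio of $\alpha+\theta$ to $\alpha$, evaluated at $X^{(\alpha)}$, is $\exp\{\theta S-\theta^2J/2\}$. Hence $\halpha_t-\alpha=S/J$ and
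\begin{equation}\label{Fisher}
 I_\alpha(t)=\EE J=\int_0^t\!\int_0^s\frac{b(s)^2\sigma(u)^2}{\sigma(s)^2}
 \exp\Big\{2\alpha\int_u^sb(w)\,\dd w\Big\}\,\dd u\,\dd s .
\end{equation}
For $\beta\in\RR$ we write
\[
 C_\beta(s):=\frac{b(s)}{\sigma(s)^2}\exp\Big\{2\beta\int_0^sb(w)\,\dd w\Big\},\qquad s\in[0,t].
\]

We begin with the time change used in the proof of \cite[Theorem 2.5]{BP1}. For a continuous function $c$ on an interval $[0,L]$ and a standard Wiener process $W$, let
\[
 \Lambda_c:=\int_0^Lc(u)^2W_u^2\,\dd u-2\int_0^Lc(u)W_u\,\dd W_u .
\]
Thus $\ee^{-\Lambda_c/2}$ is the density, with respect to the Wiener measure, of the law of the Gaussian process given by $\dd Y_u=c(u)Y_u\,\dd u+\dd W_u$, $Y_0=0$.

\begin{Lem}\label{reduce}
Let $x>0$, $\vare\in\{-1,1\}$, $\beta:=\alpha+\vare x/\sqrt{I_\alpha(t)}$ and $\theta:=2(\beta-\alpha)$. Define
\[
 v(s):=\int_0^s\sigma(u)^2\exp\Big\{-2\alpha\int_0^ub(w)\,\dd w\Big\}\dd u,\qquad
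 L:=v(t),\qquad c(v(s)):=\theta C_\alpha(s).
\]
Then $\EE\Lambda_c=\int_0^Lc(u)^2u\,\dd u=4x^2$ and $\PP(\vare Z>x)=\PP(\Lambda_c<0)$.
\end{Lem}

\noindent{\bf Proof.}
The Gaussian martingale $X^{(\alpha)}_s\exp\{-\alpha\int_0^sb\}$ has quadratic variation $v$, so it equals $W_{v(s)}$ for a standard Wiener process $W$ on $[0,L]$. Substitution gives $\theta S=\int_0^LcW\,\dd W$ and $\theta^2J=\int_0^Lc^2W^2\,\dd u$. Therefore $\EE\Lambda_c=\theta^2I_\alpha(t)=4x^2$. Moreover $\Lambda_c=2\theta J(\beta-\halpha_t)$, which is negative if and only if $\vare Z>x$.
\proofend

\begin{Thm}\label{general}
For all $\alpha\in\RR$, $x>0$ and $\vare\in\{-1,1\}$,
\begin{equation}\label{bounds}
 G_-(x)\leq\PP(\vare Z>x)\leq G_+(x).
\end{equation}
Let $\beta:=\alpha+\vare x/\sqrt{I_\alpha(t)}$. One of these inequalities is an equality if and only if $C_\beta$ equals a constant $C$ on $[0,t]$. It is the upper one if $\vare C<0$, and the lower one if $\vare C>0$.
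\end{Thm}

We shall deduce this from a statement on Gaussian measures.

\begin{Thm}\label{gauss}
Let $P\neq Q$ be equivalent Gaussian measures on a separable Banach space, and let $\Lambda:=2\ln(\dd P/\dd Q)$. Define $x>0$ by $\int\Lambda\,\dd P=4x^2$, so that the Kullback--Leibler divergence is $2x^2$. Then
\[
 G_-(x)\leq P(\Lambda<0)\leq G_+(x).
\]
We have $P(\Lambda<0)=G_\pm(x)$ if and only if the law of $\Lambda$ under $P$ is that of $a_\pm(x)\xi^2-\ln(1+a_\pm(x))$.
\end{Thm}

The proof requires three lemmas. Let $\mu_0(\dd a):=|a|(1+a)^{-1}\dd a$ on $(-1,\infty)$. Its restriction to the interval with endpoints $0$ and $a$ is denoted by $\mu^{[a]}$, and has mass $a-\ln(1+a)$. Call a finite nonzero measure $\mu$ \emph{admissible} if, for some $-1<p\leq0\leq q<\infty$, it is concentrated on $[p,q]$ and satisfies $\mu\geq\mu_0$ on $[p,q]$. For such a measure put
\[
 \Psi_\mu(z):=z(1-z)\int\frac{\mu(\dd a)}{1+za}.
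\]
This function is holomorphic on $\CC\setminus\RR$ and in a neighborhood of $[0,1]$.

\begin{Lem}\label{laplace}
In the setting of Theorem \ref{gauss} there is an admissible measure $\mu$ of mass $4x^2$ such that, under $P$,
\begin{equation}\label{LT}
 \EE\,\ee^{-z\Lambda/2}=\ee^{-\Psi_\mu(z)/2},\qquad 0\leq\Re z\leq1 .
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
We use the Feldman--H\'ajek theorem in the following form (see Bogachev \cite[Section 6.4]{Bog}). There is a finite or infinite sequence of random variables $\xi_j$, generating the Borel $\sigma$-field up to null sets, which are independent standard normal under $P$, and independent normal with means $m_j$ and variances $1/(1+a_j)$ under $Q$. Here $a_j>-1$ and $\sum_j(a_j^2+m_j^2)<\infty$.

Consequently $\Lambda=\sum_j\Lambda_j$, where
\[
 \Lambda_j:=(1+a_j)(\xi_j-m_j)^2-\xi_j^2-\ln(1+a_j).
\]
The series converges in $L^2(P)$, and the partial products of the $\ee^{-\Lambda_j/2}$ converge in $L^1(P)$. For $z\in[0,1]$, a Gaussian integral gives
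\[
 -2\ln\EE\,\ee^{-z\Lambda_j/2}=\ln(1+za_j)-z\ln(1+a_j)+\frac{z(1-z)(1+a_j)m_j^2}{1+za_j}.
\]
Differentiation in $a$ shows that $\ln(1+za)-z\ln(1+a)=\Psi_{\mu^{[a]}}(z)$. Hence \eqref{LT} holds on $[0,1]$ with
\[
 \mu:=\sum_j\big(\mu^{[a_j]}+(1+a_j)m_j^2\,\delta_{a_j}\big).
\]
This measure has mass $\sum_j\EE\Lambda_j=4x^2$. The $a_j$ can accumulate only at $0$, so $\mu$ is admissible, with $[p,q]$ the convex hull of $0$ and the $a_j$. Both sides of \eqref{LT} are continuous on the closed strip and holomorphic inside it, so the identity extends to the strip.
\proofend

Let $\CC_+$ be the open upper half-plane, and put
\[
 \Gamma_\mu:=\{z\in\CC_+:\Psi_\mu(z)\in\RR\},\qquad h_\mu:=\max_{z\in[0,1]}\Psi_\mu(z).
\]
Such curves are studied in much greater generality in \cite[Section 4]{Kwa}. We prove directly what we need.

\begin{Lem}\label{angle}
Let $\mu$ be admissible. Then $\Psi_\mu$ maps $\Gamma_\mu$ bijectively onto $(h_\mu,\infty)$. For $h>h_\mu$ let $\Omega_\mu(h)\in(0,\pi)$ be the argument of the point mapped to $h$, and let $\Omega_\mu(h):=0$ for $0\leq h\leq h_\mu$. Then $\Omega_\mu$ is continuous. A random variable $\Lambda$ satisfying \eqref{LT} has no atoms, and
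\begin{equation}\label{inversion}
 \PP(\Lambda<0)=\frac1{2\pi}\int_0^\infty\Omega_\mu(h)\,\ee^{-h/2}\,\dd h .
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
Write $\Psi:=\Psi_\mu$, let $K$ be the mass of $\mu$, and let $\tau(\dd a):=(1+a)\mu(\dd a)$. Then $\tau(\dd a)\geq|a|\,\dd a$ on $[p,q]$, and $\Psi(z)=Kz-z^2\int(1+za)^{-1}\tau(\dd a)$. Using $z^2=2z\Re z-|z|^2$, we get
\begin{equation}\label{HN}
 \Psi(z)=H(z)+zN(z)
\end{equation}
with the real valued functions
\[
 H(z):=\int\frac{|z|^2}{|1+za|^2}\,\tau(\dd a),\qquad
 N(z):=K-\int\frac{2\Re z+a|z|^2}{|1+za|^2}\,\tau(\dd a).
\]
Thus $\Gamma_\mu$ is the zero set of $N$ in $\CC_+$, and $\Psi=H$ on it. Also
\begin{equation}\label{Hinf}
 H(z)\geq\int\frac{\tau(\dd a)}{(|a|+1/|z|)^2}\to\infty\qquad\text{as }|z|\to\infty,
\end{equation}
because either $p<q$ and $\int_p^q|a|^{-1}\dd a=\infty$, or $\tau$ is an atom at $0$.

First we describe $\Gamma_\mu$. For $z=r\ee^{\ii\omega}\in\CC_+$, the integrand in $N$ has derivative $-2r\sin\omega\,|1+za|^{-4}$ in $\omega$. Hence $\partial_\omega N>0$.

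Consider the limit of $N(z)$ as $z$ tends to a real point $w\neq0$ along the circle $|z|=|w|$. On the open interval
\[
 \mathcal I:=\{w\in\RR:1+wa>0\text{ for all }a\in[p,q]\}\supset[0,1]
\]
the limit is $\Psi'(w)$, and $\Psi''(w)=-2\int(1+wa)^{-3}\tau(\dd a)<0$. As $\Psi(0)=\Psi(1)=0$, the only zero $z_0$ of $\Psi'$ in $\mathcal I$ lies in $(0,1)$, and $\Psi(z_0)=h_\mu$. If $w\notin\mathcal I$, then $a^*:=-1/w\in[p,q]\setminus\{0\}$. The function $a\mapsto(2w+aw^2)/(1+wa)^2$ has a double pole at $a^*$, where its numerator equals $w$. By monotone convergence and $\tau(\dd a)\geq|a|\,\dd a$, the limit of $N$ is then $-\infty$ for $w>0$ and $+\infty$ for $w<0$.

In all cases the limit is positive for $w<z_0$ and negative for $w>z_0$. It follows that $\Gamma_\mu$ consists of exactly one point $\gamma(r)=r\ee^{\ii\omega(r)}$ for each $r>z_0$. By the implicit function theorem, $\omega(\cdot)$ is continuously differentiable. Since $N(z_0\ee^{\ii\delta})>0$ for every $\delta\in(0,\pi)$, we have $\omega(r)\to0$ as $r\downarrow z_0$.

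On $\Gamma_\mu$ we have $\partial_\omega\Im\Psi=\Im z\cdot\partial_\omega N\neq0$, so $\Psi'\neq0$ there. As $|\gamma'|\geq1$, the real function $h(r):=\Psi(\gamma(r))$ has a nonvanishing derivative. It tends to $h_\mu$ as $r\downarrow z_0$, and to $\infty$ as $r\to\infty$ by \eqref{Hinf}. This proves the bijectivity and the continuity of $\Omega_\mu$.

Now we prove \eqref{inversion}. Let $\phi:=\ee^{-\Psi/2}$. Since $|\phi(\ii y)|=\ee^{-H(\ii y)/2}\to0$ as $y\to\infty$, the law of $\Lambda$ has no atoms. On $\CC_+$ and near $(0,1)$, the function $\phi(z)/z$ has the primitive
\[
 F(z):=\ln z+\int_0^z\frac{\phi(w)-1}{w}\,\dd w ,
\]
which is real on $(0,1)$. The Gil-Pelaez inversion formula gives
\[
 \PP(\Lambda<0)=\frac12+\frac1\pi\lim_{r\to\infty}\int_0^r\Im\phi(\ii y)\,\frac{\dd y}y
 =\frac1\pi\lim_{r\to\infty}\Im F(\ii r).
\]
On the circular arc between $\ii r$ and $\gamma(r)$ we have $N(z)\Re z\geq0$, since $N$ increases with $\omega$ and vanishes at $\gamma(r)$. So $\Re\Psi\geq H$ on this arc by \eqref{HN}, and \eqref{Hinf} yields $F(\ii r)-F(\gamma(r))\to0$. Finally,
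\[
 \frac{\dd}{\dd r}\Im F(\gamma(r))=\ee^{-h(r)/2}\omega'(r),\qquad
 \lim_{r\downarrow z_0}\Im F(\gamma(r))=0 .
\]
Integration by parts, in which both boundary terms vanish, gives
\[
 \lim_{r\to\infty}\Im F(\gamma(r))=\frac12\int_{z_0}^\infty\omega(r)\,\ee^{-h(r)/2}h'(r)\,\dd r ,
\]
and \eqref{inversion} follows.
\proofend

\begin{Lem}\label{compare}
Let $\mu$ be admissible with mass $K=4x^2$, and let $\mu_\pm:=\mu^{[a_\pm(x)]}$. Let $(\mu_1,\mu_2)$ be one of the pairs $(\mu_-,\mu)$ and $(\mu,\mu_+)$. If $\mu_1\neq\mu_2$, then $h_{\mu_2}<h_{\mu_1}$ and $\Omega_{\mu_1}(h)<\Omega_{\mu_2}(h)$ for all $h>h_{\mu_2}$.
\end{Lem}

\noindent{\bf Proof.}
For finite measures of equal mass write $\nu_1\preceq\nu_2$ if $\nu_1((-\infty,y])\geq\nu_2((-\infty,y])$ for all $y$. We use the following observation twice.

\smallskip
\noindent$(*)$ \ Let $\nu_0$ be an atomless measure. Let $\nu$ be a finite measure concentrated on a compact interval containing $0$, with $\nu\geq\nu_0$ on that interval. If $\nu_0|_{[0,y_+]}$ has the same mass as $\nu$, then $\nu\preceq\nu_0|_{[0,y_+]}$. If $\nu_0|_{[y_-,0]}$ has the same mass as $\nu$, then $\nu_0|_{[y_-,0]}\preceq\nu$.

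\smallskip
\noindent Indeed, for $y\geq0$ the number $\nu((-\infty,y])$ is either at least $\nu_0([0,y])$ or equal to the whole mass. This proves the first claim, and the second follows by reflection.

By $(*)$ we have $\mu_1\preceq\mu_2$. For $z\in(0,1)$ the function $a\mapsto1/(1+za)$ is strictly decreasing on $(-1,\infty)$, so $\Psi_{\mu_2}<\Psi_{\mu_1}$ on $(0,1)$ and $h_{\mu_2}<h_{\mu_1}$. The continuous function $\Omega_{\mu_2}-\Omega_{\mu_1}$ is therefore positive on $(h_{\mu_2},h_{\mu_1}]$. It remains to show that it has no zero $h>h_{\mu_1}$.

Suppose it has one. Then there are points $r_j\ee^{\ii\omega}\in\Gamma_{\mu_j}$, $j=1,2$, with the same argument and with $\Psi_{\mu_j}(r_j\ee^{\ii\omega})=h$. Put $D(\rho):=1+2\rho\cos\omega+\rho^2>0$, and let $\nu_j$ be the image of the measure
\[
 \frac{r_j^2(1+a)}{D(r_ja)}\,\mu_j(\dd a)
\]
under $a\mapsto\rho=r_ja$. It is concentrated on a compact subset of $(-r_j,\infty)$, and its mass is $h$ by \eqref{HN}. Whatever the value of $r_j$, this transformation turns the density of $\mu_0$ into the density of $\nu_0(\dd\rho):=|\rho|D(\rho)^{-1}\dd\rho$. Hence $(*)$ gives $\nu_1\preceq\nu_2$.

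The equation $N=0$, and the fact that $\mu_j$ has mass $K$, read respectively
\begin{equation}\label{moments}
 r_jK=\int(\rho+2\cos\omega)\,\nu_j(\dd\rho),\qquad
 r_jK=\int\frac{D(\rho)}{r_j+\rho}\,\nu_j(\dd\rho).
\end{equation}
If $\nu_1=\nu_2$, the first identity gives $r_1=r_2$ and then $\mu_1=\mu_2$, which is excluded. So $\nu_1\neq\nu_2$, and the first identity gives $r_1<r_2$. For $r+\rho>0$ put
\[
 f(r,\rho):=\frac{D(\rho)}{r+\rho}-\rho-2\cos\omega=\frac{D(-r)}{r+\rho}-r .
\]
The first expression shows that $f$ is strictly decreasing in $r$, and the second that it is decreasing in $\rho$. By \eqref{moments},
\[
 0=\int f(r_1,\rho)\,\nu_1(\dd\rho)>\int f(r_2,\rho)\,\nu_1(\dd\rho)
 \geq\int f(r_2,\rho)\,\nu_2(\dd\rho)=0,
\]
a contradiction.
\proofend

\noindent{\bf Proof of Theorem \ref{gauss}.}
Take $\mu$ from Lemma \ref{laplace}. The random variable $a_\pm(x)\xi^2-\ln(1+a_\pm(x))$ satisfies \eqref{LT} with $\mu_\pm$, and it is negative with probability $G_\pm(x)$. By \eqref{inversion} and Lemma \ref{compare}, both inequalities hold, and the one involving $G_\pm$ is strict unless $\mu=\mu_\pm$. If $\mu=\mu_\pm$, then $\Lambda$ has the stated law by \eqref{LT}. Conversely, this law gives equality by \eqref{G}.
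\proofend

\noindent{\bf Proof of Theorem \ref{general}.}
Lemma \ref{reduce} and Theorem \ref{gauss} give \eqref{bounds}. For the equality cases, note that $\Lambda_c-4x^2$ is the double Wiener--It\^o integral on $[0,L]^2$ of the kernel
\[
 k(u,w):=\ell(\max\{u,w\}),\qquad \ell(u):=\int_u^Lc(w)^2\,\dd w-c(u).
\]
Hence it is distributed as $\sum_j\lambda_j(\xi_j^2-1)$, where the $\lambda_j$ are the eigenvalues of $k$ and the $\xi_j$ are independent standard normal.

The function $\ell$ is constant if and only if $c$ is differentiable with $c'=-c^2$, that is, if and only if $c(u)\exp\{\int_0^uc\}$ is constant. Since $c(v(s))v'(s)=\theta b(s)$, the last expression equals $\theta C_\beta(s)$ at $u=v(s)$. So $\ell$ is constant if and only if $C_\beta$ is.

Suppose that equality holds. Then $\Lambda_c$ is distributed as $a\xi^2-\ln(1+a)$ for some $a\neq0$. Comparing cumulants gives $\sum_j\lambda_j^n=a^n$ for $n=2,3,4$. Thus $\sum_j\lambda_j^2(\lambda_j-a)^2=0$, and $k$ has exactly one nonzero eigenvalue. A continuous symmetric kernel of rank one satisfies $k(0,u)^2=k(0,0)k(u,u)$, so $\ell(u)\in\{0,\ell(0)\}$ for all $u$. By continuity $\ell$ is constant.

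Conversely, let $C_\beta\equiv C$. Then $\ell\equiv-c(L)$, so $\Lambda_c=aW_L^2/L+d$ with a constant $d$, where $a:=-Lc(L)$ has the sign of $-\vare C$. From $\EE\,\ee^{-\Lambda_c/2}=1$ we get $a>-1$ and $d=-\ln(1+a)$. From $\EE\Lambda_c=4x^2$ we get $a=a_+(x)$ if $\vare C<0$, and $a=a_-(x)$ if $\vare C>0$.
\proofend

The next remark shows that both bounds are attained for every $x>0$.

\begin{Rem}\label{OU}
For the Ornstein--Uhlenbeck process, $b\equiv\sigma\equiv1$, we have $C_0\equiv1$. The threshold $\beta=0$ corresponds to
\[
 4x^2=4\alpha^2I_\alpha(t)=\ee^{2\alpha t}-1-2\alpha t .
\]
For given $x>0$ and $t>0$ this equation has one positive and one negative solution $\alpha$. The MLE has the wrong sign with probability $G_+(x)$ for the positive solution, and $G_-(x)$ for the negative one. These probabilities are well known, see \cite[Section 4.5]{BCS}; Theorem \ref{general} says that they are extremal. As $t$ is arbitrary, the bounds are attained with arbitrarily large Fisher information.

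In general, $C_\beta$ is constant exactly when $(b/\sigma^2)'=-2\beta b^2/\sigma^2$, which is the condition studied in \cite{BP2}. It also covers the $\alpha$-Wiener bridge, where $b(s)=-1/(T-s)$, $\sigma\equiv1$ and $\beta=1/2$.
\end{Rem}

\begin{Rem}
The inequalities \eqref{bounds} hold for $Z=\sqrt{\EE J}\,S/J$ in every family $(P_\alpha)_{\alpha\in\RR}$ of equivalent Gaussian measures with $\ln(\dd P_{\alpha+\theta}/\dd P_\alpha)=\theta S-\theta^2J/2$, where $\EE S=0$ and $J>0$ under $P_\alpha$. Indeed, apply Theorem \ref{gauss} to $P_\alpha$ and $P_{\alpha+\theta}$ with $\theta=2\vare x/\sqrt{\EE J}$. This includes \eqref{SDE} with any deterministic initial value. It also includes the least squares estimator in the autoregression $X_k=\alpha X_{k-1}+\xi_k$, $k=1,\dots,n$, with $X_0=0$, $n\geq2$ and independent standard normal $\xi_k$.
\end{Rem}

\section{Drift coefficient of constant sign}

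When $b$ does not change sign, the normal and Cauchy limit laws are bounds at every finite time.

\begin{Thm}\label{sign}
Suppose that $b\geq0$ on $[0,t]$. Then for all $\alpha\in\RR$ and $x>0$,
\[
 \PP(Z>x)<\PP(\zeta>x)\qquad\text{and}\qquad\PP(Z<-x)>\PP(\xi>x).
\]
If $b\leq0$ on $[0,t]$, the same holds with $-Z$ in place of $Z$.
\end{Thm}

The proof uses two lemmas. In both, $c$ is a continuous function on $[0,L]$, not identically zero, and $K:=\int_0^Lc(u)^2u\,\dd u$. Let $\mu$ be the measure associated with $\Lambda_c$ by Lemma \ref{laplace}. For real $z$ the first lemma is a classical formula of Cameron--Martin type, see Kleptsyna and Le Breton \cite{KB}. We need it for complex $z$.

\begin{Lem}\label{riccati}
For every $z\in\CC_+$ the initial value problem
\begin{equation}\label{Ric}
 \Xi'=z-(z-c\,\Xi)^2,\qquad\Xi(0)=0,
\end{equation}
has a solution on all of $[0,L]$, and $\Psi_\mu(z)=\int_0^Lc(u)^2\,\Xi(u)\,\dd u$.
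\end{Lem}

\noindent{\bf Proof.}
Let $\Psi^u$ be the exponent in \eqref{LT} belonging to the restriction of $c$ to $[0,u]$, with $\Psi^u:=0$ if $\int_0^uc^2=0$.

First let $z\in(0,1)$. Let $\dd Y_u=zc(u)Y_u\,\dd u+\dd W_u$, $Y_0=0$, and put $\lambda:=z(1-z)c^2$ and $\mathcal E_u:=\exp\{-\frac12\int_0^u\lambda Y^2\}$. A change of measure gives
\[
 g(u):=\ee^{-\Psi^u(z)/2}=\EE\,\mathcal E_u .
\]
The weight $\mathcal E_u$ is the exponential of a nonpositive quadratic form in a centered Gaussian process. So under the probability measure with density $\mathcal E_u/g(u)$, the variable $Y_u$ is centered normal, with variance $\Pi(u)$, say. It\^o's formula yields
\[
 g'=-\tfrac12\lambda g\Pi,\qquad
 (g\Pi)'=g\big(1+2zc\Pi-\tfrac32\lambda\Pi^2\big).
\]
Hence $\Pi'=1+2zc\Pi-\lambda\Pi^2$. Therefore $\Xi:=z(1-z)\Pi$ solves \eqref{Ric}, and $\Psi^u(z)=\int_0^uc^2\Xi$.

Now consider the linear system
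\[
 \Delta_1'=c^2\Delta_2,\qquad\Delta_2'=z(1-z)\Delta_1+2zc\Delta_2,\qquad
 \Delta_1(0)=1,\quad\Delta_2(0)=0 .
\]
Its solution is entire in $z$, and for $z\in(0,1)$ it equals $(\ee^{\Psi^u(z)},\Xi(u)\ee^{\Psi^u(z)})$. By analytic continuation, $\Delta_1(u)=\ee^{\Psi^u(z)}\neq0$ for all $z$ in the domain $(\CC\setminus\RR)\cup(0,1)$. On this domain $\Xi:=\Delta_2/\Delta_1$ solves \eqref{Ric} and is holomorphic in $z$, so the formula for $\Psi_\mu=\Psi^L$ extends as well.
\proofend

\begin{Lem}\label{ineq}
Let $\varphi\geq0$ be continuous on $[0,L]$, and let $U$ and $V$ solve
\[
 U'=c^2V,\qquad V'=\varphi U,\qquad U(0)=1,\quad V(0)=0 .
\]
Put $R(u):=\int_u^Lc^2U^{-2}$. Then
\[
 K\int_0^L\varphi\,U^2R\,\dd u\leq(U(L)-1)\int_0^LU^2R\,\dd u .
\]
\end{Lem}

\noindent{\bf Proof.}
The functions $U\geq1$ and $V\geq0$ are nondecreasing. For $\psi:=1/U-VR$ we compute
\[
 \psi'=-\varphi UR,\qquad(UR)'=-c^2\psi .
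\]
So $\psi$ is nonincreasing, with $\psi(0)=1$ and $\psi(L)=1/U(L)$. As $U\psi=1$ at both endpoints, integration by parts gives
\[
 A:=\int_0^L\varphi\,U^2R=-\int_0^LU\psi'=\int_0^Lc^2V\psi .
\]
Fix $u$ with $m(u):=\int_u^Lc^2>0$, and let
\[
 \bar\psi:=\frac1{m(u)}\int_u^Lc^2\psi=\frac{U(u)R(u)}{m(u)}\geq\frac1{U(L)} .
\]
On $[0,u]$ we use $\psi\leq1\leq\bar\psi\,U(L)$. On $[u,L]$ we apply Chebyshev's integral inequality, with weight $c^2$, to the nondecreasing function $V$ and the nonincreasing function $\psi$. Since $c^2V=U'$, this gives
\[
 A\leq\bar\psi\,U(L)\,(U(u)-1)+\bar\psi\,(U(L)-U(u))=\bar\psi\,U(u)\,(U(L)-1).
\]
Thus $m(u)A\leq(U(L)-1)U(u)^2R(u)$, which also holds when $m(u)=0$. Integrating over $u$ and using $\int_0^Lm=K$ completes the proof.
\proofend

\noindent{\bf Proof of Theorem \ref{sign}.}
In Lemma \ref{reduce} the function $c$ has the sign of $\vare b$, and $K=4x^2$. So we must show that
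\begin{equation}\label{goal}
 \PP(\Lambda_c<0)<\PP(\zeta>x)\ \text{ if }c\geq0,\qquad
 \PP(\Lambda_c<0)>\PP(\xi>x)\ \text{ if }c\leq0 .
\end{equation}

Let $\chi$ have the density $\frac12\ee^{-h/2}$, $h>0$, and let $\Theta$ be uniform on $(0,\pi)$ and independent of $\chi$. Then \eqref{inversion} says that
\begin{equation}\label{polar}
 \PP(\Lambda_c<0)=\PP\big(\Theta<\Omega_\mu(\chi)\big).
\end{equation}
By polar coordinates, $\sqrt\chi\cos\Theta$ is standard normal. Moreover, $\sqrt{\ee^\chi-1}\cos\Theta$ is standard Cauchy, because it is symmetric and
\[
 \PP\big(\sqrt{\ee^\chi-1}\cos\Theta>x\big)
 =\frac1\pi\int_0^{\pi/2}\frac{\cos\omega\,\dd\omega}{\sqrt{x^2+\cos^2\omega}}
 =\frac1\pi\arcsin\frac1{\sqrt{1+x^2}} .
\]
We shall therefore compare $\cos\Omega_\mu(h)$ with $x/\sqrt h$ and with $x/\sqrt{\ee^h-1}$.

Fix $h>h_\mu$, let $z=r\ee^{\ii\omega}\in\Gamma_\mu$ satisfy $\Psi_\mu(z)=h$, and put $\kappa:=\Re z$. Write the solution of \eqref{Ric} as $\Xi=\eta+zn$ with real functions $\eta$ and $n$. By Lemma \ref{riccati},
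\begin{equation}\label{constraints}
 \int_0^Lc^2\eta=h,\qquad\int_0^Lc^2n=0 .
\end{equation}
Since $z^2=2\kappa z-r^2$, equation \eqref{Ric} becomes
\begin{equation}\label{system}
 \eta'=r^2(1-cn)^2-c^2\eta^2,\qquad
 n'=1-2\kappa(1-cn)^2+2c\eta(1-cn),
\end{equation}
with $\eta(0)=n(0)=0$. Put
\[
 U(u):=\exp\Big\{\int_0^uc^2\eta\Big\},\qquad V:=\eta U,\qquad\varphi:=r^2(1-cn)^2 .
\]
By \eqref{system} these functions satisfy the assumptions of Lemma \ref{ineq}, and $U(L)=\ee^h$. As $\varphi(0)>0$, we have $V>0$, and hence $\eta>0$, on $(0,L]$.

First we locate $z$. The second equation in \eqref{system} can be written as $n'=1-2\kappa+2c\eta+kn$, with the continuous function $k:=2\kappa c(2-cn)-2c^2\eta$. Hence
\[
 n(u)=\int_0^u\big(1-2\kappa+2c(w)\eta(w)\big)\exp\Big\{\int_w^uk\Big\}\,\dd w .
\]
If $c\geq0$ and $\kappa\leq1/2$, then $n(u)>0$ at every $u>0$ with $c(u)\neq0$, which contradicts \eqref{constraints}. If $c\leq0$ and $\kappa\geq1/2$, then $n(u)<0$ at every such $u$, again a contradiction. Thus
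\begin{equation}\label{side}
 \kappa>\tfrac12\ \text{ if }c\geq0,\qquad\kappa<\tfrac12\ \text{ if }c\leq0 .
\end{equation}

Now let $c\geq0$. By \eqref{system},
\[
 (nU^2)'=U^2\Big(1+2c\eta-\frac{2\kappa}{r^2}\varphi\Big)\geq U^2\Big(1-\frac{2\kappa}{r^2}\varphi\Big).
\]
Take $R$ from Lemma \ref{ineq}. Since $n(0)=R(L)=0$, integration by parts in \eqref{constraints} gives
\[
 0=-\int_0^LnU^2R'=\int_0^L(nU^2)'R
 \geq\int_0^LU^2R-\frac{2\kappa}{r^2}\int_0^L\varphi\,U^2R .
\]
As $\int_0^LU^2R>0$, the last integral is positive too. Lemma \ref{ineq} and \eqref{side} now yield
\[
 4x^2=K\leq\frac{2\kappa}{r^2}(\ee^h-1)<\frac{4\kappa^2}{r^2}(\ee^h-1)=4(\ee^h-1)\cos^2\omega .
\]
Since $\cos\omega>0$, we have shown that $\sqrt{\ee^h-1}\,\cos\Omega_\mu(h)>x$ for all $h>h_\mu$. So the event in \eqref{polar} is contained in $\{\sqrt{\ee^\chi-1}\cos\Theta>x\}$, and the difference has positive probability. This proves the first part of \eqref{goal}.

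Finally, let $c\leq0$. We claim that
\begin{equation}\label{normal}
 \sqrt h\,\cos\omega<x .
\end{equation}
This is clear if $\kappa\leq0$, so by \eqref{side} we may assume $0<\kappa<1/2$. At any zero of $\Re\Xi$, equation \eqref{Ric} gives
\[
 (\Re\Xi)'=\kappa-\kappa^2+\big(\Im(z-c\,\Xi)\big)^2>0 .
\]
As $\Xi(0)=0$, it follows that $\Re\Xi\geq0$ on $[0,L]$. Write \eqref{Ric} as
\[
 \Xi'=z(1-z)+(2zc-c^2\Xi)\,\Xi .
\]
The coefficient $2zc-c^2\Xi$ has nonpositive real part, so variation of constants gives $|\Xi(u)|\leq r|1-z|\,u$. By Lemma \ref{riccati}, $h\leq r|1-z|K$. Since $1-\kappa>\kappa>0$,
\[
 \frac{|1-z|}{r}\leq\frac{1-\kappa}{\kappa}<\frac1{4\kappa^2}.
\]
Hence $h<Kr^2/(4\kappa^2)=x^2/\cos^2\omega$, which is \eqref{normal}.

Letting $h\downarrow h_\mu$ in \eqref{normal} shows that $h_\mu\leq x^2$. Therefore $\Omega_\mu(h)>\arccos(x/\sqrt h)$ for all $h>x^2$. So the event in \eqref{polar} contains $\{\sqrt\chi\cos\Theta>x\}$, and the difference has positive probability. This proves the second part of \eqref{goal}.
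\proofend

Together, Theorems \ref{general} and \ref{sign} determine the range of each tail.

\begin{Cor}\label{range}
Fix $x>0$, and let $\alpha$, $t$, $\sigma$ and $b\geq0$ vary. The set of values of $\PP(Z>x)$ is $[G_-(x),\PP(\zeta>x))$, and that of $\PP(Z<-x)$ is $(\PP(\xi>x),G_+(x)]$. Each of these values is attained by an Ornstein--Uhlenbeck process.
\end{Cor}

\noindent{\bf Proof.}
The two theorems exclude all other values. For $b\equiv\sigma\equiv1$, Brownian scaling shows that the law of $Z$ depends only on $\alpha t$, so let $t=1$. The variables $S$ and $J$ are continuous in probability as functions of $\alpha$, and $Z$ has no atom at $\pm x$ because $\Lambda_c$ has none at $0$. Hence both tails are continuous in $\alpha$. By Remark \ref{OU}, the right tail takes the value $G_-(x)$ and the left tail takes the value $G_+(x)$. By the limit theorems for the Ornstein--Uhlenbeck process (special cases of \cite[Theorems 2.8 and 2.11]{BP1}), $Z$ converges in law to $\zeta$ as $\alpha t\to\infty$ and to $\xi$ as $\alpha t\to-\infty$. The intermediate value theorem finishes the proof.
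\proofend

\begin{Rem}
Some rounded values of the bounds in \eqref{four} are as follows.
\[
 \begin{array}{c|cc|cc}
  x & G_-(x) & \PP(\zeta>x) & \PP(\xi>x) & G_+(x)\\ \hline
  0.5 & 0.139 & 0.352 & 0.309 & 0.535\\
  1 & 0.025 & 0.250 & 0.159 & 0.432\\
  2 & 0.00004 & 0.148 & 0.023 & 0.309
 \end{array}
\]
Letting $x\downarrow0$ in Theorem \ref{sign} shows that for $b\geq0$ the MLE underestimates $\alpha$ with probability at least $1/2$. In the same limit $G_+(x)$ tends to $\PP(\xi^2<1)\approx0.683$. This is the probability that the Dickey--Fuller law gives to the negative half-line, and it also appears as an extremal constant in \cite{SB}.
\end{Rem}

\section{Two-sided bounds}

We return to an arbitrary $b$. As $x\to\infty$ we have $a_+(x)\sim4x^2$ and $\ln(1+a_-(x))/a_-(x)=4x^2+1+o(1)$. Hence
\begin{equation}\label{asymp}
 G_+(x)\sim\frac{\sqrt{\ln x}}{\sqrt\pi\,x},\qquad
 G_-(x)\sim\frac{\ee^{-2x^2}}{\sqrt{2\pi\ee}\,x}.
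\end{equation}
Theorem \ref{general} bounds $\PP(|Z|>x)$ by $2G_+(x)$. For large $x$ the factor $2$ can be removed, because the two tails cannot both be close to $G_+(x)$.

\begin{Thm}\label{two}
For all $\alpha\in\RR$ and $x>0$,
\begin{equation}\label{product}
 \PP(Z>x)\,\PP(Z<-x)\leq\frac1{1+x^2}.
\end{equation}
Consequently, the supremum $G_*(x)$ of $\PP(|Z|>x)$ over all $b$, $\sigma$, $\alpha$ and $t$ satisfies
\[
 G_+(x)\leq G_*(x)\leq G_+(x)+\frac1{\sqrt{1+x^2}},
\]
and $G_*(x)\sim\sqrt{\ln x}/(\sqrt\pi\,x)$ as $x\to\infty$.
\end{Thm}

\noindent{\bf Proof.}
Let $\delta:=x/\sqrt{I_\alpha(t)}$ and $\vare\in\{-1,1\}$. By Markov's inequality and a change of measure,
\[
 \PP(\vare Z>x)\leq\EE\exp\{\vare\delta S-\delta^2J\}
 =\EE\exp\big\{-\tfrac12\delta^2J^{(\alpha+\vare\delta)}\big\}.
\]
By the Karhunen--Lo\`eve expansion, $J^{(\alpha+\vare\delta)}$ is distributed as $\sum_j\lambda_j\xi_j^2$, where $\lambda_j\geq0$ and $\sum_j\lambda_j=I_{\alpha+\vare\delta}(t)$. So the last expectation equals
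\[
 \prod_j(1+\delta^2\lambda_j)^{-1/2}\leq\big(1+\delta^2I_{\alpha+\vare\delta}(t)\big)^{-1/2}.
\]
The Cauchy--Schwarz inequality in \eqref{Fisher} gives $I_{\alpha+\delta}(t)I_{\alpha-\delta}(t)\geq I_\alpha(t)^2$. Therefore
\[
 \big(1+\delta^2I_{\alpha+\delta}(t)\big)\big(1+\delta^2I_{\alpha-\delta}(t)\big)
 \geq\big(1+\delta^2I_\alpha(t)\big)^2=(1+x^2)^2,
\]
which proves \eqref{product}. Thus the smaller tail is at most $(1+x^2)^{-1/2}$, and the larger one is at most $G_+(x)$ by Theorem \ref{general}. The lower bound on $G_*$ follows from Remark \ref{OU}, and the asymptotics from \eqref{asymp}.
\proofend

\begin{Rem}
The Cauchy law has the heaviest tails of the three limit laws, but its two-sided critical values are not conservative. At its $5\%$ point $x\approx12.71$ we have $G_+(x)\approx0.079$, and $G_+(x)/\PP(|\zeta|>x)\to\infty$ by \eqref{asymp}. For $b\geq0$ and $x_1,x_2>0$, it follows from \eqref{four} that the confidence set
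\[
 \big\{\alpha\in\RR:-x_1\leq\sqrt{I_\alpha(t)}\,(\halpha_t-\alpha)\leq x_2\big\}
\]
has coverage probability at least $1-G_+(x_1)-\PP(\zeta>x_2)$ for every $\alpha$ and $t$. We have not determined the exact value of $G_*(x)$ for fixed $x$.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{BP1} M. Barczy and G. Pap, Asymptotic behavior of maximum likelihood estimator for time inhomogeneous diffusion processes. \emph{J. Statist. Plann. Inference} 140 (2010). Theorem numbers refer to arXiv:0810.2688.

\bibitem{BP2} M. Barczy and G. Pap, Explicit formulas for Laplace transforms of certain functionals of some time inhomogeneous diffusions. \emph{J. Math. Anal. Appl.} 380 (2011); arXiv:0810.2930.

\bibitem{BCS} B. Bercu, L. Coutin and N. Savy, Sharp large deviations for the non-stationary Ornstein--Uhlenbeck process. \emph{Stochastic Process. Appl.} 122 (2012); arXiv:1111.6086.

\bibitem{BR} B. Bercu and A. Rouault, Sharp large deviations for the Ornstein--Uhlenbeck process. \emph{Theory Probab. Appl.} 46 (2002).

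\bibitem{BT} B. Bercu and A. Touati, Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18 (2008).

\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Craig} J. W. Craig, A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proc. IEEE MILCOM} (1991).

\bibitem{Pena} V. H. de la Pe\~na, A general class of exponential inequalities for martingales and ratios. \emph{Ann. Probab.} 27 (1999).

\bibitem{GR} R. A. Gonz\'alez and C. R. Rojas, Finite sample deviation and variance bounds for first order autoregressive processes. arXiv:1910.08390.

\bibitem{KB} M. L. Kleptsyna and A. Le Breton, A Cameron--Martin type formula for general Gaussian processes: a filtering approach. \emph{Stochastics Stochastics Rep.} 72 (2002).

\bibitem{Kut} Yu. A. Kutoyants, \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer, 2004.

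\bibitem{Kwa} M. Kwa\'snicki, Fluctuation theory for L\'evy processes with completely monotone jumps. \emph{Electron. J. Probab.} 24 (2019); arXiv:1811.06617.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I. General Theory}, 2nd edition. Springer, 2001.

\bibitem{Lus1} H. Luschgy, Local asymptotic mixed normality for semimartingale experiments. \emph{Probab. Theory Related Fields} 92 (1992).

\bibitem{Lus2} H. Luschgy, Asymptotic inference for semimartingale models with singular parameter points. \emph{J. Statist. Plann. Inference} 39 (1994).

\bibitem{Rice} S. O. Rice, Distribution of quadratic forms in normal random variables: evaluation by numerical integration. \emph{SIAM J. Sci. Statist. Comput.} 1 (1980).

\bibitem{SB} G. J. Sz\'ekely and N. K. Bakirov, Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126 (2003).

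\bibitem{Tang} C. Tang, Simplex slicing: an asymptotically-sharp lower bound. \emph{Adv. Math.} (2024).

\end{thebibliography}

\end{document}
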